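# A Duality-Free Convergence Proof for the Cone Partitioning Algorithm, with a Correction on Its Cluster Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without linear programming duality, that the cone partitioning algorithm with pure ω-subdivision converges when a continuous quasiconcave function is minimized over a polytope. For a tolerance $\varepsilon>0$, the algorithm stops with an ε-optimal solution. For $\varepsilon=0$, either it stops with an optimal solution, or all cluster points of the incumbents, and of the subdivision points along any infinite branch of the search tree, are optimal. Jaumard and Meyer asserted optimality for all cluster points of the whole sequence of subdivision points. We show by an example in dimension 8 that this assertion is false. The example also shows that the algorithm need not stop when $\varepsilon=0$.

**Key words:** Cone partitioning, Convergence, Counterexample, ω-Subdivision, Quasiconcave minimization

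## 1. Introduction

This paper is concerned with the problem

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\},$$

in which $P\subset\mathbb R^n$ is a polytope with nonempty interior and $f:\mathbb R^n\to\mathbb R$ is continuous and quasiconcave.

Conical methods for $(CP)$ go back to Tuy [9], and their partitioning form to Bali [1] and Zwart [11]. Each cone is tested by a linear program. If it survives, it is split along the ray through an optimal solution ω of that program. Convergence under this rule alone was long unresolved. Tuy [10] showed that it would follow from a uniform bound on the normals of the hyperplanes used in the test, but such a bound may fail when the cones flatten.

Convergence was established independently by Locatelli [7] and by Jaumard and Meyer [4]. The latter authors shortened their argument in [3], where the dual linear program supplies supporting hyperplanes with bounded normals. Kuno and Ishihama [6] later gave another proof, based on a weakened nondegeneracy condition which they call pseudo-nonsingularity. For the analogous simplicial algorithm, see Locatelli and Raber [8] and Kuno and Buckland [5]. General background can be found in Horst and Tuy [2].

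The main result of [3], Theorem 5, makes three assertions:

- the algorithm is correct;
- it can be infinite only if $\varepsilon=0$;
- in that case, every cluster point of the sequence of points ω is optimal.

We prove the first two as stated. **The third is false as stated.** We disprove it, and prove it for the points ω along any infinite branch of the search tree, which is the case actually treated by the argument in [3].

Our proof rests on one inequality (Proposition 1), obtained by moving ω slightly toward a point of a fixed ball. It replaces the dual program, complementary slackness, the supporting hyperplanes and the bound on their normals. No nondegeneracy notion is needed, and only one convergent subsequence is extracted. Three ideas are retained from [3]: using a ball around the origin, comparing the tests of nested cones, and following an edge from its creation to its replacement.

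Section 2 describes the operations on cones and proves the inequality. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 contains the counterexample, which is not needed for the convergence proof. Section 6 concludes.

## 2. Basic operations

We fix the initial cone (Section 2.1) and define γ-extensions (Section 2.2), the deletion test (Section 2.3) and the subdivision (Section 2.4). The setting is that of [3].

### 2.1. INITIAL CONE

By placing the origin $O$ at a nondegenerate vertex, or by placing it at an interior point and cutting the space into $n+1$ cones, one reduces $(CP)$ to problems in which

$$P=K^0\cap P'.$$

Here $K^0$ is a cone generated by $n$ linearly independent vectors, and $P'$ is a polyhedron with $O$ in its interior. We assume this form throughout, and fix $r>0$ such that $P'$ contains the ball $\{z\mid\|z\|\le r\}$.

### 2.2. γ-EXTENSIONS

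Fix a compact convex set $C$ containing $(1+\eta)P$ for some $\eta>0$. The truncating set of [3] has this property, since it extends strictly beyond every nonzero vertex of $P$ on the ray through that vertex. The set

$$D(\gamma)=\{x\in C\mid f(x)\ge\gamma\}$$

is compact and convex, and it grows as γ decreases.

For every level γ used by the algorithm, $D(\gamma)$ contains $O$ and the $n$ points at which the edges of $K^0$ leave $P'$. It therefore meets each ray of $K^0$ in a segment $[O,y]$ with $y\ne O$. The point $y$ is the *γ-extension* along that ray. If the ray continues in $C$ beyond $y$, then $f(y)=\gamma$ by continuity.

### 2.3. DELETION TEST

Let $K\subseteq K^0$ be a cone with $n$ independent edges, tested at a level $\gamma_K$. Let $y^1,\dots,y^n$ be the $\gamma_K$-extensions along its edges, and let $\ell_K$ be the linear form with $\ell_K(y^j)=1$ for all $j$. The test solves the linear program

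$$\rho(K)=\max\{\ell_K(x)\mid x\in K\cap P'\}$$

and returns any optimal solution $\omega(K)$. In the coordinates $x=\sum_j\lambda_jy^j$, this is the program $LP(P',K,\gamma_K)$ of [3]. The cone is deleted if $\rho(K)\le1$.

The convexity of $D(\gamma_K)$ and the definition of the $y^j$ give, respectively,

$$x\in K,\ \ \ell_K(x)\le1\quad\Longrightarrow\quad x\in D(\gamma_K),\tag{1}$$

$$x\text{ on an edge of }K,\ \ x\in D(\gamma_K)\quad\Longrightarrow\quad\ell_K(x)\le1.\tag{2}$$

### 2.4. ω-SUBDIVISION

Write $\omega(K)=\sum_j\lambda_jy^j$, and call the $j$th edge *replaceable* if $\lambda_j>0$. Substituting the ray through $\omega(K)$ for one replaceable edge gives a *subcone* of $K$, in which the new edge takes the index of the old one. The subcones cover $K$ and form its *ω-subdivision*.

The norm of $\ell_K$ may be large. We shall only need to control $\ell_K$ in directions leading from a replaceable edge into the cone.

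**PROPOSITION 1.** *If $u$ lies on a replaceable edge of $K$ and $v\in K$, then*

$$\ell_K(v)-\ell_K(u)\le\frac{\rho(K)}{r}\,\|v-u\|.$$

*Proof.* Let $u$ lie on the $j$th edge, assume $v\ne u$, and put $z=r(v-u)/\|v-u\|\in P'$. In the basis $y^1,\dots,y^n$, only the $j$th coordinate of $z$ can be negative, and the $j$th coordinate of $\omega(K)$ is positive. Hence $(1-t)\,\omega(K)+tz\in K\cap P'$ for small $t>0$. The optimality of $\omega(K)$ gives $\ell_K(z)\le\rho(K)$. □

## 3. Cone partitioning algorithm

The following is algorithm CPω of [3], with tolerance $\varepsilon\ge0$. We write $\bar x$ for the incumbent and $\bar f=f(\bar x)$.

**Step 1 (initialization).** Let $\bar x$ minimize $f$ among $O$ and the points at which the edges of $K^0$ leave $P'$. Test $K^0$ at level $\bar f-\varepsilon$. If it is deleted, stop. Otherwise let $\mathcal L=\{K^0\}$.

**Step 2 (subdivision).** Select a cone with largest ρ in $\mathcal L$, remove it from $\mathcal L$, and form its ω-subdivision.

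**Step 3 (deletion test).** Test each subcone at level $\bar f-\varepsilon$, and add to $\mathcal L$ those that are not deleted.

**Step 4 (update).** Replace $\bar x$ by the best among $\bar x$ and the points $\omega(K)$ found in Step 3.

**Step 5 (stopping test).** Stop if $\mathcal L$ is empty. Otherwise go to Step 2.

The generated cones are the nodes of a tree with root $K^0$, in which each node has at most $n$ children. An *infinite branch* is a sequence $K_0=K^0,K_1,K_2,\dots$ in which each cone is a child of the preceding one.

## 4. Convergence

We first compare the tests of two nested cones (cf. [3, Proposition 4]).

**PROPOSITION 2.** *If $K'\subseteq K$ and $\gamma_{K'}\le\gamma_K$, then $\ell_{K'}\le\ell_K$ on $K'$.*

*Proof.* On each edge of $K'$, take the point $x$ with $\ell_K(x)=1$. By (1), $x\in D(\gamma_K)\subseteq D(\gamma_{K'})$, so $\ell_{K'}(x)\le1$ by (2). These points generate $K'$. □

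The convergence theorem reads as follows.

**THEOREM 3.** *If algorithm CPω stops, then $f(\bar x)\le f^*+\varepsilon$. If it does not stop, then $\varepsilon=0$ and:*

*(a) the incumbent values tend to $f^*$, so every cluster point of the incumbents is optimal;*

*(b) there is an infinite branch, and along every infinite branch $(K_h)$, every cluster point of $(\omega(K_h))$ is optimal.*

The incumbent values are nonincreasing and at least $f^*$. Let $\bar f^*$ be their last value or their limit. Along an infinite branch, write $\ell_h,\rho_h,\omega_h,\gamma_h$ for the data of $K_h$. Then $\rho_h>1$, and the levels $\gamma_h$ are nonincreasing with limit $\bar f^*-\varepsilon$. The sequence $(\omega_h)$ has cluster points because $P$ is compact.

**PROPOSITION 4.** *Let $w$ be a cluster point of $(\omega_h)$ along an infinite branch. Then $\rho_h\to1$, $\varepsilon=0$ and $f(w)=\bar f^*$.*

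*Proof.* For $i\ge h$ we have $\omega_i\in K_h\cap P'$, so Proposition 2 gives $\rho_h\ge\ell_h(\omega_i)\ge\rho_i$. Thus $(\rho_h)$ is nonincreasing with a limit $\rho^*\ge1$, and

$$w\in K_h,\qquad\ell_h(w)\ge\rho^*\qquad\text{for all }h.$$

Passing from $K_i$ to $K_{i+1}$ creates an edge through $\omega_i$. At most $n$ of the edges so created, one for each index, are never replaced. Hence for every large $i$ there is $h=h(i)>i$ such that $\omega_i$ lies on a replaceable edge of $K_h$. Step 4 examined $\omega_i$ before $K_h$ was tested, so

$$f(\omega_i)\ge\gamma_h+\varepsilon.\tag{3}$$

In particular $\omega_i\in D(\gamma_h)$. By (2) and Proposition 1,

$$1\ \ge\ \ell_h(\omega_i)\ \ge\ \rho^*-\frac{\rho_0}{r}\,\|w-\omega_i\|.\tag{4}$$

Let $i\to\infty$ along a subsequence with $\omega_i\to w$, keeping $h=h(i)$. Then (4) forces $\rho^*=1$ and $\ell_h(\omega_i)\to1$. The $\gamma_h$-extension along $\omega_i$, namely $y_i=\omega_i/\ell_h(\omega_i)$, therefore tends to $w$. For large $i$ it lies strictly before the point $(1+\eta)\omega_i$ of $C$, so $f(y_i)=\gamma_h$. In the limit, $f(w)=\bar f^*-\varepsilon$. Since (3) gives $f(w)\ge\bar f^*$, we conclude that $\varepsilon=0$. □

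*Proof of Theorem 3.* Between iterations, the deleted cones and the cones of $\mathcal L$ cover $P$. Suppose that $\sigma\ge1$ is an upper bound for ρ on $\mathcal L$ at such a moment. Each $x\in P$ then lies in a tested cone $K$ with $\ell_K(x/\sigma)\le1$, and (1) yields

$$f(x/\sigma)\ge\bar f^*-\varepsilon\qquad\text{for all }x\in P.\tag{5}$$

If the algorithm stops, take $\sigma=1$ to obtain $f(\bar x)\le f^*+\varepsilon$.

Otherwise the tree is infinite, and has an infinite branch by König's lemma. By Proposition 4, $\varepsilon=0$ and $\rho_h\to1$. At the moment when $K_h$ is selected, (5) holds with $\sigma=\rho_h$. Letting $h\to\infty$ gives $f\ge\bar f^*$ on $P$, that is, $\bar f^*=f^*$. This proves (a), and (b) follows from Proposition 4. □

**Remark.** Every cone that enters $\mathcal L$ is eventually selected. This is clear if the algorithm stops. If it does not, a cone with $\rho>1$ cannot remain in $\mathcal L$ while cones with $\rho_h\to1$ are being selected.

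## 5. A counterexample

The proof of [3, Proposition 6] starts from an arbitrary convergent subsequence of subdivision points and extracts a nested sequence from the corresponding cones. This is not always possible, since an infinite set of nodes of a finitely branching tree may contain no two nodes of the same branch. The gap cannot be repaired.

**PROPOSITION 5.** *There is an instance with $n=8$ and $f$ concave and piecewise linear on which, for $\varepsilon=0$, algorithm CPω does not stop and the points $\omega(K)$ of the selected cones have a nonoptimal cluster point. This holds however ties are broken.*

The proof occupies the rest of this section.

### 5.1. THE INSTANCE

Let $u^0,\dots,u^3$ be the unit vectors of $\mathbb R^4$, and put

$$u^{k+4}=2u^k+3u^{k+1}+2u^{k+2}\qquad(k\ge0).$$

The sequence $2^j$ satisfies this recurrence, and so does every sequence of period 2 or 3 with mean zero. Hence, for each $s\ge3$ and each residue class $R$ modulo $q\in\{2,3\}$, there is a linear form $a_{s,R}$ on $\mathbb R^4$ with

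$$a_{s,R}(u^j)=s2^j+1-q\,\mathbf 1_R(j)\qquad\text{for all }j\ge0,$$

where $\mathbf 1_R$ is the indicator of $R$. Its coefficients are positive.

Let $N$ be a large integer, to be fixed in Section 5.2. For $(x,x')\in\mathbb R^4\times\mathbb R^4$ define

$$p(x,x')=\max_{R,R'}\ \bigl(a_{3N,R}(x)+a_{4N,R'}(x')\bigr),$$

the maximum being over the twelve pairs in which one class is modulo 2 and the other is modulo 3. The instance is

$$K^0=\mathbb R^8_+,\qquad P'=\{p\le1\},\qquad f(x,x')=-\max\{p(x,0),\,p(0,x')\}.$$

Because all coefficients are positive, $P$ is bounded and $f\ge-1$ on $P$. The value $-1$ is attained in Step 1. Thus $f^*=-1$, and every test is made at level $-1$.

For $x=\sum_jt_ju^j$ with $t\ge0$, put

$$\alpha=2\min_{R\bmod2}\ \sum_{j\in R}t_j,\qquad\beta=3\min_{R\bmod3}\ \sum_{j\in R}t_j,$$

and define $\alpha',\beta'$ in the same way for $x'=\sum_jt'_ju^j$. Then $p=c-m$, where

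$$c=\sum_j(3N2^j+1)t_j+\sum_j(4N2^j+1)t'_j,\qquad m=\min\{\alpha+\beta',\ \beta+\alpha'\}.$$

On the rays through $(u^j,0)$ and $(0,u^j)$ we have $m=0$ and $f=-c$. Consequently $\ell_K=c$ for every cone $K$ whose edges are such rays, and the test maximizes $c/(c-m)$ over the rays of $K$. If $m>0$ somewhere on $K$, it follows that $\rho(K)>1$ and that $\omega(K)$ is a positive multiple of an optimal solution of

$$\min\{c\mid(x,x')\in K,\ m\ge1\}.\tag{6}$$

### 5.2. FOUR LINEAR PROGRAMS

Let

$$S_i=\operatorname{cone}\{u^i,u^{i+1},u^{i+2},u^{i+3}\},\qquad T_i=\operatorname{cone}\{u^i,u^{i+2},u^{i+3},u^{i+4}\}.$$

We solve (6) on $S_k\times S_k$, $S_{k+1}\times S_k$, $S_{k+1}\times T_k$ and $S_{k+2}\times T_k$, for all $k\ge0$.

In a factor $S_i$ or $T_i$, renumber the coordinates so that $t_j$ is the coefficient of $u^{i+j}$. This does not affect α or β. Put $W=\sum_j2^jt_j$, and likewise $W'$ for the second factor. On $S_i$,

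$$W=2(t_1+t_3)+(t_0+t_3)+4t_2+5t_3\ \ge\ \alpha+\tfrac53\beta,\tag{7}$$

$$W=(t_0+t_2)+2(t_1+t_3)+3t_2+6t_3\ \ge\ \tfrac32\alpha+\beta,\tag{8}$$

and on $T_i$,

$$W=(t_0+t_2+t_4)+8t_3+3t_2+15t_4\ \ge\ \tfrac92\alpha+6\beta.\tag{9}$$

Each bound is obtained term by term, and equality in any one of them determines $t$ from α and β.

If the two factors have subscripts $k+d$ and $k$, then

$$\frac{c}{N2^k}=3\cdot2^dW+4W'+\delta\sum_j(t_j+t'_j),\qquad\delta=\frac1{N2^k}.$$

We first omit the term in δ. The four objectives satisfy

$$\begin{aligned}
S_k\times S_k:&\quad 3W+4W'\ge(3\alpha+5\beta)+(6\alpha'+4\beta')\ge8m+\alpha'+\beta',\\
S_{k+1}\times S_k:&\quad 6W+4W'\ge(9\alpha+6\beta)+(4\alpha'+\tfrac{20}3\beta')\ge\tfrac{32}3m+\tfrac73\alpha+2\beta,\\
S_{k+1}\times T_k:&\quad 6W+4W'\ge(6\alpha+10\beta)+(18\alpha'+24\beta')\ge16m+8\alpha'+18\beta',\\
S_{k+2}\times T_k:&\quad 12W+4W'\ge(\tfrac{27}2\alpha+18\beta)+(18\alpha'+24\beta')\ge\tfrac{63}2m+\tfrac{21}2\beta'.
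\end{aligned}$$

The bound on $12W$ in the last line is 9 times (7) plus 3 times (8). The values $8m$, $\frac{32}3m$, $16m$ and $\frac{63}2m$ are attained at the following points, with coordinates listed in the order of the generators.

| Cone | $t$ | $t'$ | $m$ | Objective |
|---|---|---|---|---|
| $S_k\times S_k$ | $(2,3,2,0)$ | $0$ | 6 | 48 |
| $S_{k+1}\times S_k$ | $0$ | $(2,3,2,0)$ | 6 | 64 |
| $S_{k+1}\times T_k$ | $(2,3,2,0)$ | $0$ | 6 | 96 |
| $S_{k+2}\times T_k$ | $(2,4,2,0)$ | $(1,0,1,0)$ | 8 | 252 |

Up to scaling, they are attained nowhere else. Indeed, attaining them requires $\alpha+\beta'=\beta+\alpha'=m$ and the vanishing of the terms that follow the multiple of $m$. In the last line it also requires equality in both (7) and (8), whence $\beta=\frac34\alpha$. In each case these conditions determine $\alpha,\beta,\alpha',\beta'$, and therefore $t$ and $t'$, from $m$.

With δ omitted, each of the four programs (6) thus has a unique solution. In the coordinates $(t,t')$, its feasible set is a polyhedron in the nonnegative orthant that does not depend on $k$. The solution is a vertex that is strictly better than each of the finitely many other vertices. The costs are positive, so this vertex remains the unique solution for all small $\delta>0$. Since $\delta\le1/N$, we can fix $N$ so large that the table gives the direction of $\omega(K)$ in all four cases and for every $k\ge0$.

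### 5.3. THE SEARCH TREE

All cones in the table have $\rho>1$. By the remark ending Section 4, each of them is eventually selected once it has been generated. The first three rows show that:

- $S_k\times S_k$ is split along $(u^{k+4},0)$, and has the child $S_{k+1}\times S_k$;
- $S_{k+1}\times S_k$ is split along $(0,u^{k+4})$, and has the children $S_{k+1}\times S_{k+1}$ and $S_{k+1}\times T_k$;
- $S_{k+1}\times T_k$ is split along $(u^{k+5},0)$, and has the child $S_{k+2}\times T_k$.

As $K^0=S_0\times S_0$, induction shows that the algorithm does not stop and that it selects $S_{k+2}\times T_k$ for every $k$.

At the point $(x,x')$ in the last row of the table, $(\alpha,\beta,\alpha',\beta')=(8,6,2,0)$. With $M=N2^k$, this gives

$$p(x,0)=216M+2,\qquad p(0,x')=36M+2,\qquad p(x,x')=252M+2.$$

The subdivision point is $(x,x')/p(x,x')$. Hence

$$f\bigl(\omega(S_{k+2}\times T_k)\bigr)=-\frac{216M+2}{252M+2}\ \longrightarrow\ -\frac67\ >\ -1=f^*\qquad(k\to\infty).$$

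These points lie in the compact set $P$, so they have a cluster point, and it is not optimal. This proves Proposition 5. □

## 6. Conclusion

The convergence of the cone partitioning algorithm follows from a direct perturbation of the point ω, applied when an edge is replaced. The argument uses no polyhedral structure of $P'$. It applies unchanged to any closed convex $P'$ that has $O$ in its interior and meets $K^0$ in a bounded set.

For $\varepsilon=0$, cluster points are optimal for the incumbents and along each infinite branch, but not in general for the whole sequence of subdivision points. The example also answers negatively the question, raised at the end of [3], of whether the algorithm is always finite. We know of no earlier example of either phenomenon, and we have not tried to find the smallest dimension in which they occur.
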